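# Maximum entropy models of polylogarithmic order for randomly sampled neurons of an asynchronous network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many orders of correlations a maximum entropy model needs in order to reproduce the firing patterns of a large group of neurons. We call a network asynchronous if, after conditioning on the states of any set of neurons, the correlation matrix of the remaining neurons has eigenvalues at most $\chi$ and their firing probabilities lie in $[p,1-p]$. Suppose that each neuron is recorded independently with probability $t<1$. We prove that the expected Kullback–Leibler error of the $K$th order model is at most $20\exp(-cK^{1/3})$ times the expected multi-information of a sample at most $3/2$ times as large, where $c>0$ depends only on $\chi$, $p$ and $t$. For $n$ recorded neurons on average, order $O(\log^3 n)$ therefore reproduces the whole distribution in total variation. No linearity condition and no small parameter are needed. The conclusion fails for $t=1$, and the exponent $1/3$ cannot be raised above $1/2$. We verify asynchrony for noisy recurrent networks whose weight matrix has small operator norm. We also show that, when conditional firing probabilities are bounded away from 0 and 1, the worst-case order jumps from polylogarithmic to linear as the summed probability increment of a neuron passes through one.

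## 1. Introduction

In one sampling time bin, a group of $n$ neurons can display $2^n$ firing patterns. The maximum entropy (MaxEnt) approach replaces their distribution by the least structured one that has the measured correlations up to some order $K$ [2, 22]. For groups of about ten neurons, $K=2$ often accounts for nearly all of the multi-information [21]. This success need not extend to large groups [20], and pairwise models of mean-field type can fail qualitatively on large recordings [11]. The approach is useful at large $n$ only if the necessary order grows slowly with $n$.

Xu, Bi, Zhou and Cai [23] proposed an explanation in terms of the dynamical state of the network. They derived a recursion between effective interactions of successive orders. They then introduced a linearity condition, under which the increments $\delta$ that other neurons induce in the conditional firing probability of a neuron add up exactly. Under this condition, interactions of order $k$ are $O(\delta^{k-1})$. In their simulations, the condition held approximately for neurons selected at random from an asynchronous network. Their analysis is an expansion in $\delta$ at fixed $n$, and they point out that the many small interactions of high order may accumulate as $n$ grows. It is thus left open whether asynchrony controls this accumulation.

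In this work we show that it does, when asynchrony is understood conditionally. We require that no observation of some neurons makes the others strongly synchronized or nearly deterministic (Definition 2.1). Let $\bar D_K(t)$ be the expected error of the $K$th order model when each neuron is recorded with probability $t<1$, so that $\bar D_1(t)$ is the expected multi-information. Our main result, Theorem 6.2, is

$$
\bar D_K(t)\le 20\,e^{-cK^{1/3}}\,\bar D_1(t^*),\qquad t^*=\tfrac12t(3-t). \tag{1.1}
$$

The constant $c$ does not depend on the size of the network. In particular, order $O(\log^3n)$ makes the total error small, and not only the error per neuron. The number of parameters drops from $2^n$ to $\exp(O(\log^4n))$.

We also examine the limits of this result. Complete recordings can require order $n$. Geometric convergence in $K$, which perturbation theory suggests, is false in general. Finally, the summed increment $\sum_j\delta_{ij}$ has a sharp threshold at one, above which the order can be proportional to $n$ even for a random sample.

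Our eigenvalue condition is the spectral independence of Anari, Liu and Oveis Gharan [4]. Section 4 builds on the analysis of high order random walks in [1, 17]. Refinements for structured functions appear in [13], and approximate Fourier decompositions under much stronger two-sided assumptions appear in [6, 14]. The induction in Lemma 4.1 is a discrete counterpart of the monotonicity found by Klartag and Putterman [18], which has recently been used for polynomial approximation under strongly log-concave measures [25]; see also [24]. Approximation based on one derivative gives errors that decay as a power of the degree. The faster decay in (1.1) comes from a bound on increments of all orders, which we obtain from a variant of the recursion in [23]. We know of no earlier bound of the form (1.1) that allows interactions of arbitrary order and range.

Sections 2 and 3 describe the asynchronous state and the MaxEnt model. Section 4 treats partial observations, and Section 5 establishes the hierarchy of correlations and increments. Section 6 proves (1.1). Section 7 verifies asynchrony in two classes of networks, Section 8 discusses sharpness, and Section 9 concludes.

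## 2. The asynchronous state

Let $\mu$ be a strictly positive distribution of firing patterns $\sigma\in\{0,1\}^V$, where $V$ is finite. A *partial pattern* $x=(A,\sigma_A)$ specifies the states of a set $A\subseteq V$. We write $|x|=|A|$, and $j\in x$ if $j\in A$. Inclusion and union of partial patterns have their obvious meanings.

**Definition 2.1.** Let $\chi\ge1$ and $0<p\le1/2$. The distribution $\mu$ is *$(\chi,p)$-asynchronous* if the following hold.

**(A1)** For every partial pattern $x$ and all real numbers $a_j$,
$$
\operatorname{Var}\Big(\sum_{j\notin x}a_j\sigma_j\,\Big|\,x\Big)\le\chi\sum_{j\notin x}a_j^2\operatorname{Var}(\sigma_j\mid x).
$$

**(A2)** For every neuron $i$ and every state of the other neurons, $p\le\mu(\sigma_i=1\mid\sigma_{V\setminus i})\le1-p$.

Condition (A1) bounds the eigenvalues of each conditional correlation matrix by $\chi$. Equivalently, the matrix of increments
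$$
\mu(\sigma_i=1\mid x,\sigma_j=1)-\mu(\sigma_i=1\mid x,\sigma_j=0),\qquad i\ne j,
$$
with zero diagonal, has eigenvalues at most $\chi-1$. Both conditions pass to $\mu(\cdot\mid x)$. By averaging, (A2) also holds when only some of the other neurons are given.

To describe random recordings, give the neurons independent uniform marks in $[0,1]$, independent of $\sigma$. Let $R_t$ be the set of neurons with marks at most $t$, and let $X_t=(R_t,\sigma_{R_t})$. The process $X_t$ is Markov. Given $X_s=x$, the part revealed between times $s$ and $t$ is distributed as $X_h$ for the distribution $\mu(\cdot\mid x)$, where $h=(t-s)/(1-s)$.

Let $\mathcal P_k$ be the space of functions of $(A,\sigma_A)$ that are, for each fixed $A$, polynomials of degree at most $k$ in $\sigma_A$. Set
$$
\operatorname{dist}_t^2(f,\mathcal P_k)=\min_{g\in\mathcal P_k}\mathbb E\,\big(f(X_t)-g(X_t)\big)^2 .
$$

## 3. The MaxEnt model

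Let $P$ be the strictly positive distribution of a network of $N$ neurons, and let $P_R$ be its marginal on a set $R$. The $K$th order MaxEnt model $P_{R,K}$ maximizes the entropy $S$ among distributions on $\{0,1\}^R$ that agree with $P_R$ on all polynomials of degree at most $K$. Its logarithm is such a polynomial. Its error is therefore
$$
D_K(P_R):=D_{\rm KL}(P_R\,\|\,P_{R,K})=S(P_{R,K})-S(P_R).
$$
The multi-information is $D_1(P_R)$. We write $\bar D_K(t)=\mathbb E\,D_K(P_{R_t})$.

Entropy can be expressed through least squares problems, as in the variational formula of Kosaki [19]. For $0<u<1$, put $c_u(1)=1/(1-u)$ and $c_u(0)=1/u$, and let $\rho(du)=du/\max(u,1-u)$. For $i\notin A$ and a function $a$ of $\sigma_A$, define
$$
L_u(a)=\mathbb E_P\big[c_u(\sigma_i)(\sigma_i-a(\sigma_A))^2\big].
$$

**Lemma 3.1.** *The conditional entropy satisfies*
$$
S_P(\sigma_i\mid\sigma_A)=\int_0^1\min_aL_u(a)\,\rho(du). \tag{3.1}
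$$
*If $Q$ agrees with $P$ on polynomials in $\sigma_{A\cup i}$ of degree at most $2k+1$, then*
$$
S_Q(\sigma_i\mid\sigma_A)\le\int_0^1\min_{\deg a\le k}L_u(a)\,\rho(du). \tag{3.2}
$$

*Proof.* If the conditional firing probability is $z$, the minimal conditional loss is
$$
\frac{z(1-z)}{uz+(1-u)(1-z)}.
$$
With $w=(1-u)/(2u-1)$, its integral against $\rho$ over $(1/2,1)$ becomes
$$
\int_0^\infty\frac{z(1-z)}{(z+w)(1+w)}\,dw=-z\log z .
$$
By symmetry, the integral over $(0,1/2)$ is $-(1-z)\log(1-z)$. This proves (3.1).

Now apply (3.1) to $Q$ and restrict the minimum to polynomials of degree at most $k$. The loss is then a polynomial of degree at most $2k+1$, so its expectations under $Q$ and $P$ agree. ∎

## 4. Partial observations and low order polynomials

We need a Poincaré inequality, and the fact that averaging over a slightly smaller random sample suppresses high degrees. The first is a form of the local-to-global inequality of [1, 17]; see also [9].

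**Lemma 4.1.** *Suppose that $\mu$ satisfies (A1). Let $0<s<t<1$ and $k\ge0$. For every function $\phi$ of partial patterns,*
$$
\operatorname{Var}\phi(X_t)\le(1-t)^{-\chi}\,\mathbb E\sum_{j\in X_t}\big(\phi(X_t)-\phi(X_t\setminus j)\big)^2, \tag{4.1}
$$
$$
\operatorname{dist}_t^2\big(\mathbb E[\phi(X_s)\mid X_t],\mathcal P_k\big)\le e^{-(k+1)(1-t)^\chi(1-s/t)}\,\mathbb E\,\phi(X_s)^2 . \tag{4.2}
$$

*Proof.* Fix a small $\epsilon>0$. Let $Y_1,Y_2,\dots$ be probes that are independent given $\sigma$. A probe returns $(j,\sigma_j)$ with probability $\epsilon$ for each $j\in V$, and otherwise returns nothing.

Let $\mathcal H_m$ be the $L^2$ space of symmetric functions of $Y_1,\dots,Y_m$. Let $\mathsf D:\mathcal H_m\to\mathcal H_{m-1}$ be conditional expectation given the first $m-1$ probes. Its adjoint $\mathsf U$ averages over the choice of one omitted probe. Put $\mathcal E(g)=\|g\|^2-\|\mathsf Dg\|^2$ and $\omega_m=(1-\chi\epsilon)^{m-1}/m$.

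Let $f\in\mathcal H_m$, and condition on $Y_1,\dots,Y_{m-1}$. Write $\psi$ for $f$ as a function of its last argument. Condition (A1), applied to the pattern already revealed, gives
$$
\operatorname{Cov}\big(\psi(Y_m),\psi(Y_{m+1})\big)=\operatorname{Var}\Big(\epsilon\sum_j\psi(j,\sigma_j)\Big)\le\chi\epsilon^2\sum_j\operatorname{Var}\psi(j,\sigma_j)\le\chi\epsilon\operatorname{Var}\psi(Y_m).
$$
Expanding the square in $\|\mathsf Uf\|^2$, we obtain
$$
\|\mathsf Uf\|^2\le\frac{\|f\|^2}{m+1}+\frac m{m+1}\big(\|\mathsf Df\|^2+\chi\epsilon\,\mathcal E(f)\big),
$$
that is,
$$
\|f\|^2-\|\mathsf Uf\|^2\ge\frac{\omega_{m+1}}{\omega_m}\,\mathcal E(f). \tag{4.3}
$$

We claim that, for $m\ge k+1$ and $g\in\mathcal H_m$,
$$
\mathsf D^{m-k}g=0\quad\Longrightarrow\quad\mathcal E(g)\ge(k+1)\,\omega_m\|g\|^2 . \tag{4.4}
$$
This is clear whenever $\mathsf Dg=0$, and in particular for $m=k+1$. For the induction step, take $g\in\mathcal H_{m+1}$ with $\mathsf D^{m+1-k}g=0$, $\|g\|=1$ and $f=\mathsf Dg\ne0$. Then $\|f\|^2=\langle g,\mathsf Uf\rangle\le\|\mathsf Uf\|$. By (4.3) and the induction hypothesis,
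$$
\|f\|^2-\|f\|^4\ge\|f\|^2-\|\mathsf Uf\|^2\ge(k+1)\,\omega_{m+1}\|f\|^2 .
$$
Division by $\|f\|^2$ proves the claim.

Let $x_m$ be the partial pattern revealed by $m$ probes. The case $k=0$ gives
$$
\operatorname{Var}\phi(x_m)\le\omega_m^{-1}\,\mathbb E\big(\phi(x_m)-\phi(x_{m-1})\big)^2\le\frac1{m\omega_m}\,\mathbb E\sum_{j\in x_m}\big(\phi(x_m)-\phi(x_m\setminus j)\big)^2 . \tag{4.5}
$$
The last step uses exchangeability, and the fact that omitting a probe changes $x_m$ only if no other probe hit the same neuron.

Next let $k\le l\le m$. The orthogonal complement of $\mathsf U^{m-k}\mathcal H_k$ is the kernel of $\mathsf D^{m-k}$. On this kernel, (4.4) gives
$$
\|\mathsf D^{m-l}g\|^2\le e^{-(k+1)(m-l)\omega_m}\|g\|^2 .
$$
By duality, for $f\in\mathcal H_l$,
$$
\operatorname{dist}^2\big(\mathsf U^{m-l}f,\mathsf U^{m-k}\mathcal H_k\big)\le e^{-(k+1)(m-l)\omega_m}\|f\|^2 . \tag{4.6}
$$
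Take $f=\phi(x_l)$ and apply conditional expectation given $x_m$, which does not increase distances. It maps $\mathsf U^{m-l}f$ to $\mathbb E[\phi(x_l)\mid x_m]$. It maps $\mathsf U^{m-k}\mathcal H_k$ into $\mathcal P_k$, because the locations of the probes are independent of $\sigma$.

Finally, let $\epsilon\to0$ with $l=\lfloor-\epsilon^{-1}\log(1-s)\rfloor$ and $m=\lfloor-\epsilon^{-1}\log(1-t)\rfloor$. The law of $(x_l,x_m)$, on a fixed finite set, tends to that of $(X_s,X_t)$. Moreover $m\omega_m\to(1-t)^\chi$, and $\lim l/m\le s/t$ by convexity. Thus (4.5) and (4.6) yield (4.1) and (4.2). ∎

## 5. Weak high order correlations and increments

In this section $F$ is any function of $\sigma$, and $f(x)=\mathbb E[F\mid x]$. We fix $0<q\le1/(2\chi)$ and put $v=\operatorname{Var}f(X_q)$. Joint cumulants, or connected correlations, are denoted by $\kappa$.

Although (A1) concerns only pairs, it controls all orders. The proof iterates a Poincaré inequality on polynomials with centered derivatives, a device familiar from higher order concentration [7].

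**Theorem 5.1.** *If $\mu$ satisfies (A1), then for every $d\ge1$,*
$$
\sum_{l_1,\dots,l_d\ {\rm distinct}}\kappa(F,\sigma_{l_1},\dots,\sigma_{l_d})^2\le(2/q)^d\,(d!)^2\,v . \tag{5.1}
$$

*Proof.* Use commuting variables with $\theta_l^2=0$, and write $\theta^T=\prod_{l\in T}\theta_l$. Define the multilinear Wick polynomials $W_T$ by
$$
\sum_T\theta^TW_T(z)=\frac{\prod_l(1+\theta_lz_l)}{\mathbb E\prod_l(1+\theta_l\sigma_l)} .
$$
Then $\partial_lW_T$ equals $W_{T\setminus l}$ if $l\in T$, and vanishes otherwise. For $T\ne\emptyset$, we have $\mathbb EW_T(\sigma)=0$ and $\mathbb E[FW_T(\sigma)]=\kappa(F,\sigma_l:l\in T)$.

Put $Z_l=q^{-1}\sigma_l\mathbf 1\{l\in R_q\}$. For every multilinear $g$, we have $\mathbb E[g(Z)\mid\sigma]=g(\sigma)$. Removing $l$ from the observed set changes $g(Z)$ by $Z_l\,\partial_lg(Z)$. The event $l\in R_q$ is independent of $\partial_lg(Z)$, and $(1-q)^{-\chi}\le2$. Hence (4.1) gives
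$$
\operatorname{Var}g(Z)\le\frac2q\sum_l\mathbb E\big(\partial_lg(Z)\big)^2 .
$$
Let $g=\sum_{|T|=d}a_TW_T$. All its derivatives of order less than $d$ have mean zero. Applying the last inequality $d$ times gives $\mathbb Eg(Z)^2\le(2/q)^d\,d!\sum a_T^2$. On the other hand,
$$
\sum_Ta_T\,\kappa(F,\sigma_l:l\in T)=\mathbb E[Fg(Z)]=\operatorname{Cov}\big(f(X_q),g(Z)\big).
$$
By the Cauchy–Schwarz inequality, the sum of squared cumulants over sets $T$ is at most $(2/q)^dd!\,v$. Each set has $d!$ orderings. ∎

For partial patterns $x,y$ on disjoint sets, define the increment
$$
\nabla_y\phi(x)=\sum_{y'\subseteq y}(-1)^{|y|-|y'|}\phi(x\cup y').
$$
If $e$ is the state of one further neuron, then
$$
\nabla_{y\cup e}\,\phi(x)=\nabla_y\phi(x\cup e)-\nabla_y\phi(x). \tag{5.2}
$$
This is the recursion of [23, Theorem 4.1], except that a neuron passes from unobserved to observed instead of from silent to active.

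**Theorem 5.2.** *If $\mu$ is $(\chi,p)$-asynchronous, then for every $J\ge1$,*
$$
J!\sum_{|y|=J}\big(\nabla_yf(\emptyset)\big)^2\le(bJ)^{2J}\,v,\qquad b=\frac{160}{p^2\sqrt q}. \tag{5.3}
$$

*Proof.* The left side is a sum over ordered tuples of distinct neurons $l_1,\dots,l_J$ and their states $y_1,\dots,y_J$. Put $e_0=F$ and $e_j=\mathbf 1\{\sigma_{l_j}=y_j\}$. For disjoint sets $E\subseteq\{0,\dots,J\}$ and $C\subseteq\{1,\dots,J\}$, let $\kappa^C(E)$ be the joint cumulant of $(e_j)_{j\in E}$ given that $e_j=1$ for all $j\in C$. For $j\ge1$, write $\pi_j^C=\kappa^C(\{j\})$. By (A2), $\pi_j^C\ge p$.

*Step 1: two rules.* Under any of these conditional distributions,
$$
\log\mathbb E[e^{\theta\cdot e}\mid e_m=1]-\log\mathbb E\,e^{\theta\cdot e}=\log\frac{\mathbb E[e_m\,e^{\theta\cdot e}]}{\pi_m\,\mathbb E\,e^{\theta\cdot e}} .
$$
Comparing the coefficients of $\theta^E$ gives
$$
\kappa^{C\cup m}(E)-\kappa^C(E)=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\,\prod_{B\in\Pi}\kappa^C(B\cup m)\;\big(\pi_m^C\big)^{-|\Pi|}, \tag{5.4}
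$$
where $\Pi$ runs over the partitions of $E$. The case $E=\{j\}$ implies
$$
\frac1{\pi_j^{C\cup m}}-\frac1{\pi_j^C}=-\kappa^C(\{j,m\})\,\frac1{\pi_m^C}\,\frac1{\pi_j^C}\,\frac1{\pi_j^{C\cup m}} . \tag{5.5}
$$

*Step 2: expansion.* Start from $\kappa^\emptyset(\{0\})=f(\emptyset)$ and apply (5.2) for $m=1,\dots,J$. Each application adds $m$ to every superscript and subtracts the original expression. We keep each term as an ordered product of cumulants and reciprocals $1/\pi$, and use
$$
\prod_aA_a^+-\prod_aA_a=\sum_a\Big(\prod_{a'<a}A_{a'}\Big)(A_a^+-A_a)\Big(\prod_{a'>a}A_{a'}^+\Big),
$$
where $+$ means adding $m$ to the superscript. The middle factor is expanded in place by (5.4) or (5.5).

We claim that, after $m\ge1$ steps, the cumulant factors $\kappa^{C_1}(E_1),\dots,\kappa^{C_r}(E_r)$ of each term have the following properties.

1. The sets $E_a$ cover $\{0,\dots,m\}$, and each has at least two elements. The index $0$ lies only in $E_1$, and we call it the root of $E_1$. For $a\ge2$, the set $E_a$ meets $E_1\cup\dots\cup E_{a-1}$ in exactly one index, its root.
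2. Every index in a superscript, or in the subscript of a reciprocal, belongs to the set $E_a$ of some earlier cumulant factor.
3. There are $m+r-1$ reciprocals.

After the first step, the only term is $\kappa^\emptyset(\{0,1\})/\pi_1^\emptyset$. When (5.4) is used, place first the block that contains the root, then the other blocks, which have root $m$, and then the reciprocals. When (5.5) is used, keep the displayed order. In both cases $m$ enters a cumulant before it appears anywhere else, so properties 1 and 2 persist. Both rules increase the number of reciprocals by one more than they increase the number of cumulants, so property 3 persists.

Put $d_a=|E_a|-1$. Then $\sum_ad_a=m$ and $r\le m$. In particular, there are at most $2m$ reciprocals.

*Step 3: size of one term.* Bound the reciprocals in a final term by $p^{-2J}$. Sum the square of the remaining product over the neurons and states indexed by the non-root elements of $E_r$. By properties 1 and 2, these variables occur in no other cumulant factor and not in $C_r$. Theorem 5.1 applies to the conditional distribution, with the root variable in place of $F$. Allowing for $2^{d_r}$ choices of states, it bounds this sum by $(4/q)^{d_r}(d_r!)^2$ if $r\ge2$.

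Continue with $E_{r-1},\dots,E_1$. The last sum has $C_1=\emptyset$ and carries the factor $v$. Thus, apart from its numerical coefficient, the term has $\ell^2$ norm at most
$$
p^{-2J}(4/q)^{J/2}\sqrt v\,\prod_ad_a!\,. \tag{5.6}
$$

*Step 4: total weight of the terms.* Put $\gamma_d=d!/(16d^2)$. Give each term the weight $|\text{coefficient}|\prod_a\gamma_{d_a}$. We use the classical majorant $\Gamma(z)=\sum_{d\ge1}z^d/(16d^2)$. Since $\sum_{0<i<d}i^{-2}(d-i)^{-2}\le8/d^2$, we have $\Gamma^2\le\Gamma/2$ coefficientwise. Hence $-\log(1-\Gamma)\le2\Gamma$ coefficientwise. For $|E|=d+1$, it follows that
$$
\sum_\Pi(|\Pi|-1)!\prod_{B\in\Pi}\gamma_{|B|}=(d+1)!\,[z^{d+1}]\big(-\log(1-\Gamma)\big)\le2\gamma_{d+1}\le2(d+1)\gamma_d .
$$
Rule (5.5) multiplies a weight by $\gamma_1=1/16$. Step $m+1$ therefore multiplies the total weight by at most
$$
2\sum_a(d_a+1)+\frac{2m}{16}\le5m .
$$
The final total weight is at most $(5J)^J$. Since $d!\le16^d\gamma_d$,
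$$
\sum_{\text{terms}}|\text{coefficient}|\prod_ad_a!\le(80J)^J .
$$
Together with (5.6) and the triangle inequality, this proves (5.3). ∎

**Remark 5.1.** Take $F=\sigma_i$ and $q=1/(2\chi)$. In a network of $N$ neurons, the root mean square of the increments of each fixed order $J$ is then $O(N^{-J/2})$. This is a hierarchy in powers, like that of [23], and it needs no linearity condition.

## 6. Convergence of MaxEnt models in the asynchronous state

### 6.1. Analysis of conditional expectations

The linearity condition asks that conditional firing probabilities be polynomials of degree one. We show that, given a random sample of neurons, they are always very close to polynomials of moderate degree. Recall that $t^*=t(3-t)/2$.

**Theorem 6.1.** *Let $\mu$ be $(\chi,p)$-asynchronous, let $F$ be any function of $\sigma$, and let $f(x)=\mathbb E[F\mid x]$. For $0<t<1$ and $k\ge0$,*
$$
\operatorname{dist}_t^2(f,\mathcal P_k)\le10\,e^{-\lambda^{1/3}}\operatorname{Var}f(X_{t^*}),\qquad\lambda=\frac{(k+1)(1-t)^{\chi+1}p^4}{10^6\,\chi}. \tag{6.1}
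$$

*Proof.* We may assume $\mathbb EF=0$. Put $v^*=\operatorname{Var}f(X_{t^*})$. Since $f(X_t)$ is a martingale, $\mathbb Ef(X_t)^2\le v^*$, which settles the case $\lambda<1$. Otherwise set
$$
J=\lfloor\lambda^{1/3}\rfloor,\qquad\eta=\frac{2(1-t)p^4}{10^6\chi J^2},\qquad s=(1-\eta)t,\qquad h=\frac{t-s}{1-s}.
$$
We use Theorem 5.2 with $q=t/(2\chi)$. Then $b^2=51200\chi/(tp^4)$, and
$$
h\le\frac{\eta t}{1-t}\le\frac1{8b^2J^2},\qquad(1-h)^{-\chi-1}\le2 . \tag{6.2}
$$
We will expand $f$ in the neurons revealed between $s$ and $t$, and then write this expansion as an average over a smaller sample.

*Step 1: an iterated Poincaré inequality.* Condition on $X_s$, and let $\nu$ be the distribution of the remaining neurons. In Steps 1 and 2, partial patterns refer to these neurons, and the fixed value of $X_s$ is suppressed. Let $\mathbb E^y$ denote expectation for the observation process of $\nu(\cdot\mid y)$. For a function $\phi$ and $0<a\le h$, put
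$$
m_y(\phi,a)=\mathbb E^y\,\nabla_y\phi(X_a),
$$
$$
M_j(\phi,a)=\sum_{|y|=j}\nu(y)\,m_y(\phi,a)^2,\qquad G_j(\phi,a)=\sum_{|y|=j}\nu(y)\,\mathbb E^y\big(\nabla_y\phi(X_a)\big)^2 .
$$
Let $\beta=(1-h)^{-\chi}$. Apply (4.1) to $\nabla_y\phi$ under $\nu(\cdot\mid y)$, multiply by $\nu(y)$ and sum over $|y|=j$. Each additional neuron is observed with probability $a$, and each pattern of size $j+1$ arises in $j+1$ ways. Thus $G_j\le M_j+\beta a(j+1)G_{j+1}$. Iteration gives
$$
\mathbb E\,\phi(X_a)^2\le\sum_{j<J}(\beta a)^jj!\,M_j(\phi,a)+(\beta a)^JJ!\,G_J(\phi,a). \tag{6.3}
$$

*Step 2: the expansion.* Consider a function of the form
$$
g(w)=\sum_{y\subseteq w}\alpha_y,\qquad\text{with }\alpha_y=0\text{ for }|y|\ge J .
$$
Its increments of order $J$ vanish, and
$$
m_y(g,a)=\sum_{y'}\alpha_{y\cup y'}\,a^{|y'|}\,\nu(y'\mid y),
$$
where $y'$ runs over patterns on neurons outside $y$. This system is triangular with unit diagonal. We can therefore choose the $\alpha_y$ so that $m_y(g,h)=m_y(f,h)$ for all $|y|<J$.

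Define $\tilde g(w)=\sum_{y\subseteq w}2^{|y|}\alpha_y$. Then
$$
\mathbb E[\tilde g(X_{h/2})\mid X_h]=g(X_h),\qquad m_y(\tilde g,h/2)=2^{|y|}m_y(g,h). \tag{6.4}
$$
Apply (6.3) to $f-g$ with $a=h$, and to $\tilde g$ with $a=h/2$. Since $M_j\le G_j$, we obtain
$$
\mathbb E\big(f(X_h)-g(X_h)\big)^2\le(\beta h)^JJ!\,G_J(f,h),\qquad\mathbb E\,\tilde g(X_{h/2})^2\le\sum_{j<J}(2\beta h)^jj!\,G_j(f,h). \tag{6.5}
$$

*Step 3: averaging over $X_s$.* We return to the original process. The probability that $j$ given neurons stay unobserved between $s$ and $t$ is $(1-h)^j$. Hence
$$
\mathbb E\,G_j(f,h)=(1-h)^{-j}\,\mathbb E\sum_{|y|=j}\mu(y\mid X_t)\big(\nabla_yf(X_t)\big)^2,
$$
where $y$ runs over patterns on neurons outside $X_t$. Apply Theorem 5.2 to $\mu(\cdot\mid X_t)$. The variance in that theorem becomes $\operatorname{Var}\big(f(X_{t+(1-t)q})\mid X_t\big)$. Its mean is at most $v^*$, because $t+(1-t)q\le t^*$. By (6.2), for $1\le j\le J$,
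$$
(\beta h)^jj!\,\mathbb E\,G_j(f,h)\le(2hb^2J^2)^j\,v^*\le4^{-j}v^* .
$$
The bound $4^{-j}v^*$ also holds for $j=0$. The two quantities in (6.5) therefore have means at most $4^{-J}v^*$ and $2v^*$.

*Step 4: passing to low degree.* Let $r=(s+t)/2$. In the original process, $g$ is a function of $(X_s,X_t)$, and $\tilde g$ is a function of $(X_s,X_r)$. Put $\Phi(X_r)=\mathbb E[\tilde g\mid X_r]$. Then $\mathbb E\Phi(X_r)^2\le2v^*$. By (6.4) and the Markov property,
$$
\mathbb E[g\mid X_t]=\mathbb E[\tilde g\mid X_t]=\mathbb E[\Phi(X_r)\mid X_t].
$$
This function is within squared distance $4^{-J}v^*$ of $f(X_t)$. Since $1-r/t=\eta/2$, inequality (4.2) places it within squared distance $2v^*e^{-\lambda/J^2}$ of $\mathcal P_k$. Consequently
$$
\operatorname{dist}_t^2(f,\mathcal P_k)\le\big(2\cdot4^{-J}+4e^{-\lambda/J^2}\big)v^*\le(2e+4)\,e^{-\lambda^{1/3}}v^* .\qquad∎
$$

### 6.2. Analysis of the multi-information

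We now combine Theorem 6.1 with the entropy chain rule in a random order, a device also used in [5].

**Theorem 6.2.** *Let $P$ be a $(\chi,p)$-asynchronous distribution of any number of neurons. For all $0<t<1$ and $K\ge1$,*
$$
\bar D_K(t)\le20\,e^{-cK^{1/3}}\,\bar D_1(t^*), \tag{6.6}
$$
*where*
$$
c=\Big(\frac{(1-t)^{\chi'+1}p^4}{2\cdot10^6\,\chi'}\Big)^{1/3},\qquad\chi'=\frac{\chi}{2p^2}.
$$

*Proof.* Put $k=\lfloor(K-1)/2\rfloor$, so that $2k+1\le K$ and $k+1\ge K/2$. Let $I_i(s)$ be the expected mutual information between $\sigma_i$ and $\sigma_A$, where $A$ contains each neuron other than $i$ independently with probability $s$. The chain rule, applied in the order of the marks, gives
$$
\bar D_1(t)=\int_0^t\sum_iI_i(s)\,ds . \tag{6.7}
$$
In the notation of Lemma 3.1, let
$$
\varepsilon_i(s,u)=\mathbb E_A\Big[\min_{\deg a\le k}L_u(a)-\min_aL_u(a)\Big].
$$
Apply the same chain rule to $P_{R_t,K}$ and to $P_{R_t}$, and subtract. Lemma 3.1 gives
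$$
\bar D_K(t)\le\int_0^t\sum_i\int_0^1\varepsilon_i(s,u)\,\rho(du)\,ds . \tag{6.8}
$$

Fix $i$ and $u$. Let $P^u=c_u(\sigma_i)P/Z_u$, where $Z_u$ normalizes, and let $\mu$ be its marginal on the neurons other than $i$. We check that $\mu$ is $(\chi',p)$-asynchronous.

The conditional firing probabilities of $\mu$ are mixtures of those of $P$, so (A2) holds. The distribution $\mu(\cdot\mid x)$ is a mixture of $P(\cdot\mid x,\sigma_i=0)$ and $P(\cdot\mid x,\sigma_i=1)$. It is therefore at most $P(\cdot\mid x)/p$, and
$$
\operatorname{Var}_\mu\Big(\sum_ja_j\sigma_j\Bigm|x\Big)\le\frac1p\operatorname{Var}_P\Big(\sum_ja_j\sigma_j\Bigm|x\Big)\le\frac\chi{4p}\sum_ja_j^2 .
$$
Since $\operatorname{Var}_\mu(\sigma_j\mid x)\ge p/2$, condition (A1) holds with $\chi'$.

The unrestricted minimizer of $L_u$ is $f(x)=P^u(\sigma_i=1\mid x)$. It has the form $\mathbb E_\mu[F\mid x]$, with $F=P^u(\sigma_i=1\mid\sigma_{V\setminus i})$. By orthogonality,
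$$
\varepsilon_i(s,u)=Z_u\operatorname{dist}_s^2(f,\mathcal P_k).
$$
Theorem 6.1 gives, for $0<s\le t$,
$$
\varepsilon_i(s,u)\le10\,e^{-cK^{1/3}}Z_u\operatorname{Var}_\mu f(X_{s^*}).
$$
The quantity $Z_u\operatorname{Var}_\mu f(X_{s^*})$ is the expected decrease in $\min_aL_u(a)$ obtained by observing $X_{s^*}$. By (3.1), its integral against $\rho$ is $I_i(s^*)$. Insert this in (6.8), use $ds^*/ds\ge1/2$, and apply (6.7). This proves (6.6). ∎

**Corollary 6.1.** *Under the assumptions of Theorem 6.2, let $n=tN$ and $0<\varepsilon<1$. If*
$$
K\ge\max\{1,\;c^{-3}\log^3(21n/\varepsilon)\},
$$
*then $\bar D_K(t)\le\varepsilon$. The expected total variation distance between the recorded distribution and its $K$th order MaxEnt model is then at most $\sqrt{\varepsilon/2}$.*

*Proof.* Use $\bar D_1(t^*)\le\frac32n\log2$ in (6.6), and then the inequalities of Pinsker and Jensen. ∎

**Remark 6.1.** The multi-information fraction $1-\bar D_K(t)/\bar D_1(t)$ is at least
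$$
1-20\,e^{-cK^{1/3}}\,\bar D_1(t^*)/\bar D_1(t).
$$
It therefore tends to one uniformly over any family of $(\chi,p)$-asynchronous networks in which enlarging the sample by one half increases the multi-information by a bounded factor.

## 7. Verification of the asynchronous state

In both examples we use the following observation. Suppose that a distribution and all its conditional distributions satisfy
$$
\operatorname{Var}g\le\chi\sum_i\mathbb E\operatorname{Var}(g\mid\sigma_{V\setminus i})\quad\text{for all }g . \tag{7.1}
$$
Taking $g$ linear then gives (A1), as noted in [3].

### 7.1. Summable increments

Let $\delta_{ij}$ be the largest absolute change in $P(\sigma_i=1\mid\sigma_{V\setminus i})$ that switching neuron $j$ can cause. Put
$$
\alpha(P)=\max_i\sum_{j\ne i}\delta_{ij}.
$$
The inequality $\alpha(P)<1$ is Dobrushin's condition [12]. It allows the increments to combine in any nonlinear way. The following consequence is standard.

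**Proposition 7.1.** *If $P$ is strictly positive and $\alpha(P)\le\alpha<1$, then (A1) holds with $\chi=1/(1-\alpha)$.*

*Proof.* Let $\operatorname{osc}_jg$ be the largest change of $g$ under switching neuron $j$, and let $E_ig=\mathbb E[g\mid\sigma_{V\setminus i}]$. Then $\operatorname{osc}_iE_ig=0$, and
$$
\operatorname{osc}_jE_ig\le\operatorname{osc}_jg+\delta_{ij}\operatorname{osc}_ig\qquad(j\ne i).
$$
Thus the self-adjoint operator $N^{-1}\sum_iE_i$ contracts the seminorm $\sum_j\operatorname{osc}_j$ by the factor $1-(1-\alpha)/N$. Its eigenvalues on nonconstant eigenfunctions are at most this factor, which is (7.1). Conditioning does not increase $\alpha(P)$. ∎

### 7.2. Recurrent networks with asymmetric weights

Let $\varphi:\mathbb R\to[p,1-p]$ be a gain function with four bounded derivatives. In each time step, let the neurons fire independently given the past, with probabilities
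$$
\Pr\big(\sigma_i(\tau+1)=1\mid\sigma(\tau)\big)=\varphi\Big(h_i+\sum_jW_{ij}\sigma_j(\tau)\Big). \tag{7.2}
$$

We use the following result [3, Theorem 2]. There are absolute constants $A,B>0$ with this property. Suppose that $\mu\propto e^H$ on $\{\pm1\}^m$, and that the Hessian of the multilinear extension of $H$ has operator norm at most $\beta\le A$ at every vertex. Then (7.1) holds with $\chi=1+B\beta$.

**Proposition 7.2.** *There is $w_0>0$, depending only on $\varphi$, such that the stationary distribution of (7.2) is $(2,p)$-asynchronous whenever the operator norm of $W$ is at most $w_0$.*

*Proof.* Condition (A2) follows by conditioning on the previous time step. For (A1), fix an initial state and consider the trajectory up to time $T$. Index its entries by sites $r=(i,\tau)$. Its log-probability is
$$
H=\sum_r\big[\sigma_r\,g_1(y_r)+g_0(y_r)\big],\qquad g_1=\log\frac\varphi{1-\varphi},\quad g_0=\log(1-\varphi).
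$$
Here $y_r=(\mathbf W\sigma)_r+\text{const}$, and $\mathbf W$ has zero diagonal and norm at most $w=\|W\|$. Assume $w\le1$. The matrix $\Omega=(\mathbf W_{uv}^2)$ has row and column sums at most $w^2$. Hence every matrix with entries $O(\Omega_{uv})$ has norm $O(w^2)$.

Up to a factor $1/4$, the Hessian entry for $u\ne v$ is the mixed difference of $H$ in $\sigma_u$ and $\sigma_v$. The term $r=u$ contributes $g_1'(y_u)\mathbf W_{uv}+O(\Omega_{uv})$, and the term $r=v$ is symmetric. These matrices have norm $O(w)$.

With $\epsilon_u=1-2\sigma_u$, the other terms contribute
$$
\sum_r\mathbf W_{ru}\mathbf W_{rv}\,\Theta_r(\epsilon_u\mathbf W_{ru},\epsilon_v\mathbf W_{rv}),
$$
where
$$
\Theta_r(a,a')=\int_0^1\!\!\int_0^1(\sigma_rg_1''+g_0'')(y_r+za+z'a')\,dz\,dz' .
$$
We have $\Theta_r(a,a')=\Theta_r(a,0)+\Theta_r(a',0)-\Theta_r(0,0)+O(|aa'|)$. The matrix
$$
M_{ru}=\mathbf W_{ru}\Theta_r(\epsilon_u\mathbf W_{ru},0)=\Theta_r(0,0)\mathbf W_{ru}+O(\Omega_{ru})
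$$
has norm $O(w)$. The contribution above is therefore the off-diagonal part of
$$
M^{\mathsf T}\mathbf W+\mathbf W^{\mathsf T}M-\mathbf W^{\mathsf T}\operatorname{diag}(\Theta_r(0,0))\mathbf W+O(\Omega^{\mathsf T}\Omega),
$$
where the last bound is entrywise. Removing the diagonal at most doubles a norm, so this contribution has norm $O(w^2)$.

Conditioning replaces the Hessian by a principal submatrix. For small $w$, the trajectory therefore satisfies (A1) with $\chi=2$, and so does its marginal at time $T$. Let $T\to\infty$. ∎

This includes, with high probability, independent centered Gaussian weights of variance $g^2/N$ for small fixed $g$. In that case $\sum_j|W_{ij}|$ grows like $\sqrt N$.

## 8. Discussion

### 8.1. Unrecorded neurons

Write $s_i=2\sigma_i-1$, and let $P=2^{-N}(1+\frac12\prod_is_i)$ with $N\ge2$. This distribution is $(3/2,1/4)$-asynchronous, because conditional correlations vanish unless exactly two neurons are free. Yet $D_K(P)=D_1(P)$ for every $K<N$, and this positive number does not depend on $N$.

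Theorem 6.2 and Corollary 6.1 thus fail for $t=1$. Adding independent neurons shows that they also fail for a prescribed, rather than random, recorded set.

### 8.2. The rate of convergence

The stretched exponential in (6.6) cannot be replaced by a geometric rate. One weak common input is enough to show this.

**Theorem 8.1.** *Let $P\propto\cosh\big(N^{-1/2}\sum_is_i\big)$. Then $P$ is $(3,1/10)$-asynchronous and $D_1(P)\le1$. For each $0<t<1$, there is $C_t$ such that*
$$
\liminf_{N\to\infty}\bar D_K(t)\ge e^{-C_t\sqrt K}\qquad\text{for all }K\ge1 .
$$

*Proof.* The distribution $P$, and each of its conditional distributions, is a mixture of two product distributions with means $\mathbb Es_i=\pm\tanh N^{-1/2}$. Hence (A1) holds with $1+N\sinh^2N^{-1/2}<3$, and (A2) holds with $(1-\tanh1)/2>1/10$. Convexity of relative entropy gives $D_1(P)\le N\tanh^2N^{-1/2}\le1$.

Consider recorded sets $R$ of size $n$ with $n/N\to t$, and put $Y=n^{-1/2}\sum_{i\in R}s_i$. Then $P_R\propto\cosh(\sqrt{n/N}\,Y)$. The variable $Y$ lies on a lattice of spacing $\Delta=2/\sqrt n$. Uniformly on compact sets, its masses are $(1+o(1))\Delta\,w(y)$, where
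$$
w(y)=(2\pi)^{-1/2}e^{-(y^2+t)/2}\cosh(\sqrt t\,y)\ge\tfrac15e^{-y^2/2}.
$$

Let $r\in\{K+1,K+2\}$ be even, and let $\psi(y)=(2^rr!)^{-1/2}e^{-y^2}$. The Hermite function inequality of Cramér, in the form of [15], gives $|\psi^{(r)}(y)|\le e^{-y^2/2}\le5w(y)$. Put
$$
\Lambda=\int\psi^{(r)}(y)\log\cosh(\sqrt t\,y)\,dy,\qquad\text{so that }|\Lambda|\le2 .
$$
Two integrations by parts and Parseval's identity give
$$
|\Lambda|=\frac{\sqrt\pi}{2\sqrt{2^rr!}}\int_{\mathbb R}\frac{\xi^{r-1}e^{-\xi^2/4}}{\sinh(\pi\xi/(2\sqrt t))}\,d\xi .
$$
The integrand is nonnegative. Restricting it to $[\sqrt{2r},\sqrt{2r}+1]$ and using Stirling's formula gives $|\Lambda|\ge e^{-C'_t\sqrt K}$.

Multiply $\psi$ by a sufficiently wide smooth cutoff. Let $m(y)$ be $\Delta$ times the $r$th difference quotient of the result, with step $\Delta$. Spread the signed mass $m(y)$ uniformly over the patterns with $Y=y$. For large $N$,
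$$
|m|\le6P_R,\qquad\Big|\sum_ym(y)\log\cosh(\sqrt{n/N}\,y)\Big|\ge|\Lambda|/2 .
$$
The signed measure $m$ annihilates polynomials in $Y$ of degree at most $K$. By symmetrization, it annihilates all polynomials in $\sigma_R$ of that degree.

Take $Q=P_R+\epsilon m$ with $|\epsilon|=|\Lambda|/144$. Then $Q$ is a probability distribution with the same correlations as $P_R$ up to order $K$. For the appropriate sign of $\epsilon$,
$$
S(Q)-S(P_R)=-\epsilon\sum m\log P_R-D_{\rm KL}(Q\,\|\,P_R)\ge\frac{|\epsilon\Lambda|}2-36\epsilon^2=\frac{\Lambda^2}{576}.
$$
Since $|R_t|/N\to t$ in probability, the theorem follows. ∎

The best exponent in (6.6) therefore lies between $1/3$ and $1/2$. We do not determine it.

### 8.3. A threshold for the summed increments

By Proposition 7.1 and Corollary 6.1, order $O(\log^3N)$ suffices when (A2) holds and $\alpha(P)\le\alpha<1$. Just above one, the situation is different.

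**Theorem 8.2.** *For every $\alpha>1$ and $0<t<1$, there are $p,c_0>0$ and arbitrarily large networks that satisfy (A2) and $\alpha(P)\le\alpha$, but have*
$$
\bar D_K(t)\ge c_0N\qquad\text{for all }1\le K\le c_0N .
$$
*Their unconditional correlation matrices have bounded eigenvalues.*

*Proof.* Fix $1<\beta<\alpha$. Take $L$ blocks of $B$ neurons, with $L$ even, and let $M_a$ be the average of $s_i$ over block $a$. Let $P^0\propto\exp\big(\frac12\beta B\sum_aM_a^2\big)$. As $B\to\infty$, each $M_a$ concentrates equally on $\pm m$, where $m>0$ solves $m=\tanh\beta m$.

Choose a smooth odd function $\psi$ with values in $[-1,1]$ that vanishes on $[0,m/4]$, is nonnegative on $[0,1]$, and equals $1$ on $[m/2,1]$. Put $z_a=\psi(M_a)$. For large $B$, we have $P^0(z_a=1)\ge1/3$.

By the Gilbert–Varshamov argument, for large $L$ there is a binary linear code $\mathcal C\subset\{\pm1\}^L$ of dimension $L/2$ such that both $\mathcal C$ and its dual have minimum distance above $L/20$. Choose a smooth $\zeta\ge0$ that vanishes on $(-\infty,0.95]$ and has $\zeta(1)=1$. Define
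$$
P\propto e^{G}P^0,\qquad G=2L\sum_{w\in\mathcal C}\zeta\big(\langle w,z\rangle/L\big).
$$

The summands have disjoint supports in $[-1,1]^L$. Thus the first derivatives of $G$ in $z$ are $O(1)$, and its second derivatives are $O(1/L)$. The mixed difference of $G$ in two neurons is then $O(B^{-2})$ within a block and $O(B^{-2}L^{-1})$ across blocks. The mixed difference of $\log P^0$ is $4\beta/B$ within a block and zero otherwise. Since the logistic function has slope at most $1/4$,
$$
\alpha(P)\le\beta+O(1/B)\le\alpha
$$
for large $B$. The first differences of $\log P$ are bounded, which gives (A2).

The distribution $P$ is invariant under flipping whole blocks according to a codeword. The code projects onto all sign vectors on any set of at most $L/20$ blocks. So the marginal of $P$ on such a set is invariant under all block flips. In particular, different blocks are uncorrelated, and the correlation matrix has eigenvalues at most $B$.

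Let $Q$ be the average of $P$ over all block flips. It has the same correlations as $P$ up to order $L/20$. Since $\log Q_R$ is invariant under block flips, for $K\le L/20$ we have
$$
D_K(P_R)\ge S(Q_R)-S(P_R)=D_{\rm KL}(P_R\,\|\,Q_R). \tag{8.1}
$$

Let $\hat w_a$ be the majority sign of the recorded neurons in block $a$, with ties broken by a fair coin. Let $\mathcal A$ be the event that $\hat w$ is within Hamming distance $L/10$ of $\mathcal C$. Under $Q_R$, the vector $\hat w$ is uniform. The binary entropy of $0.1$ is less than $0.47$ bits, so $Q_R(\mathcal A)\le2^{-0.03L}$.

Under $P$, the normalizing factor $\mathbb E_{P^0}e^G$ is at least $3^{-L}e^{2L}$. Hence $P(G=0)\le(3/e^2)^L$. When $G>0$, some codeword $w$ has $w_aM_a\ge m/4$ in at least $0.95L$ blocks. Fix $B$ so large, depending also on $t$, that Chebyshev's inequality gives $\hat w_a=w_a$ with probability at least $0.99$ in each such block. By Markov's inequality, $\mathbb E\,P_{R_t}(\mathcal A)\ge1/2$ for large $L$.

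Finally, $D_{\rm KL}(P_R\,\|\,Q_R)\ge P_R(\mathcal A)\log(1/Q_R(\mathcal A))-\log2$. With (8.1), this gives
$$
\bar D_K(t)\ge(0.015L-1)\log2 .
$$
Since $N=BL$ with $B$ fixed, the proof is complete. ∎

The last assertion of Theorem 8.2 shows that the conditioning in (A1) cannot be dropped.

## 9. Conclusion

For a random sample of neurons from a $(\chi,p)$-asynchronous network, the information that MaxEnt models miss decays as a stretched exponential in their order, with constants independent of network size. Polylogarithmic order then reproduces the whole distribution of firing patterns. The mechanism is a hierarchy of increments, as proposed in [23], but here it follows from bounds on conditional pair correlations and firing probabilities, without linearity.

The constants in our bound are large, and the bound does not certify a second order model. We have not verified Definition 2.1 for Hodgkin–Huxley networks. The optimal exponent in (6.6) and the behavior at $\alpha(P)=1$ remain open.
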